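# Tight bicriteria integrality gaps for graph partitioning under set constraints of fixed degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph on $n$ nodes, we consider partitions of minimum cut length in which the load of each cluster, a nondecreasing set function, is at most $T$. We compare the Node–Node relaxation with the best partition whose loads are at most $(1+\varepsilon)T$, where $0<\varepsilon\le1$. For loads of fixed pseudoboolean degree $q$, relaxed by their convex envelope, we show that the worst ratio for large $n$ is
$$\Theta\big(\varepsilon^{-(1-1/q)}\log n+\varepsilon^{-1}\big).$$
The same holds for Fortet's linearization when $q\le2$, but not when $q=3$. For knapsack constraints, the classical bound $O(\varepsilon^{-1}\log n)$ thus improves to $\Theta(\log n+\varepsilon^{-1})$. For the quadratic capacity constraints of SONET/SDH design, we also give an $O(\varepsilon^{-1/2}\log n)$-approximation with overload $1+\varepsilon$. Its exponent $1/2$ is optimal on trees, assuming the Small Set Expansion Hypothesis and P $\ne$ NP.

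**Keywords:** Graph partitioning; Triangle inequality; Integrality gap; Pseudoboolean function

## 1. Introduction

The graph partitioning problem with set constraints (GPP-SC) of Nguyen, Minoux, Nguyen, Nguyen and Sirdey [1] has the following data: a connected graph $G=(V,E)$ with $n$ nodes, $m$ edges and lengths $l_e\ge0$, a nondecreasing function $f:2^V\to\mathbb R$ with $f(\emptyset)=0$, and a bound $T>0$. One seeks a partition $\mathcal P$ of $V$ such that:

- every cluster $C$ has *load* $f(C)\le T$;
- the *cost* $l(\mathcal P)$, that is, the total length of the edges between clusters, is minimum.

In the notation of [1], $\mathcal G=f-T$. We assume that singletons have load at most $T$. The *degree* of $f$ is that of its multilinear polynomial. Two special cases are singled out in [1]:

(1) Knapsack constraints (GPKC), of degree one: $f(C)=\sum_{v\in C}w_v$, with $w\ge0$.

(2) Capacity constraints (GPCC) [2], of degree two: $f(C)$ is the sum of the capacities $t_e\ge0$ of the edges with at least one end in $C$.

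The main theorem of [1] states that the continuous relaxation of the Node–Node model keeps its value when only $O(nm)$ triangle inequalities are retained. The quality of that value is assessed there by experiments, in which it is worse for GPCC than for GPKC. We ask how the strength of the relaxation depends on the set function.

Some overload must be allowed, since the gap is otherwise unbounded, already for two nodes of weight slightly above $T/2$. Call a partition *$\varepsilon$-feasible* if its loads are at most $(1+\varepsilon)T$. Let $\mathrm{OPT}_\varepsilon$ be the least cost of such a partition, and $\mathrm{OPT}=\mathrm{OPT}_0$. The *$\varepsilon$-gap* is $\mathrm{OPT}_\varepsilon$ divided by the value of the relaxation with bound $T$, with $0/0=0$. When $f$ is relaxed by its convex envelope, we obtain the following for large $n$, uniformly in $0<\varepsilon\le1$.

| Load | Worst $\varepsilon$-gap |
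|---|---|
| GPKC | $\Theta(\log n+\varepsilon^{-1})$ |
| GPCC | $\Theta(\varepsilon^{-1/2}\log n+\varepsilon^{-1})$ |
| Nondecreasing, of fixed degree $q$ | $\Theta(\varepsilon^{-(1-1/q)}\log n+\varepsilon^{-1})$ |
| Nondecreasing submodular, of any degree | $\Theta(\varepsilon^{-1}\log n)$ |

The first two lines also hold for the linear programs solved in [1]. The losses $\log n$ and $1/\varepsilon$ add for linear loads and multiply for submodular ones, and the degree interpolates between these cases. At $\varepsilon=1/\log n$, the gap is of order $\log n$ for GPKC and $\log^{3/2}n$ for GPCC.

The closest earlier work concerns linear loads. Even, Naor, Rao and Schieber [3] round spreading metrics with loss $O(\varepsilon^{-1}\log n)$. For unit weights, Lee [4] replaces $n$ by the cluster size. The factor $1/\varepsilon$ is multiplicative in these bounds, as it is in the semidefinite rounding of [5]. Using the trees of Räcke [6], Lee also obtains a logarithmic approximation without overload for unit weights, but that guarantee is relative to OPT and does not bound the gap of the relaxation. We know of no earlier guarantee for the cut objective of GPCC, or for general loads of higher degree.

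We use the random partitions of [7], summed over scales as in [8], a Chebyshev composition due to Anshu, Ben-David and Kundu [9], and expanders in the manner of [10]. The new step is to repair an overloaded cluster by removing only a small selection of the cells of a fine partition. The degree of $f$ determines how small this selection can be.

Section 2 describes the relaxation, and Section 3 determines its gap. Section 4 treats a bounded number of clusters and gives a counterexample to Theorem 4.3 of [1]. Section 5 is devoted to GPKC and GPCC.

## 2. Basic relaxation for GPP-SC

There is a variable $x_{uv}=x_{vu}\in[0,1]$ for each pair of nodes, with $x_{uu}=0$. The vector $y^u=(1-x_{uv})_{v\in V}$ stands for the cluster of $u$. Given an extension $\varphi$ of $f$ to $[0,1]^V$, the relaxation is
$$
(\mathrm{LP})\quad
\begin{cases}
\min\ \sum_{uv\in E}l_{uv}x_{uv}\\
x_{uv}+x_{uw}\ge x_{vw} & \forall u,v,w\in V\\
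\varphi(y^u)\le T & \forall u\in V.
\end{cases}
$$

We consider two extensions. The strongest convex one is the *convex envelope*
$$f^-(y)=\min\{\mathbb E f(C):\ C\text{ random},\ \Pr(v\in C)=y_v\ \ \forall v\}.$$
It is nondecreasing, since elements can be deleted from $C$ at random. Write $B(u,r)=\{v:x_{uv}\le r\}$. Taking $C=B(u,r)$ with $r$ uniform gives
$$f^-(y^u)\le\int_0^1f(B(u,r))\,dr,\tag{1}$$
and equality holds if $f$ is submodular [11].

*Fortet's linearization* [12] replaces each monomial $\prod_{v\in S}y_v$ by a variable between $\max\{0,\sum_{v\in S}y_v-|S|+1\}$ and $\min_{v\in S}y_v$. Let $f^F(y)$ be the least resulting value. This is a convex extension, so $f^F\le f^-$.

For $f=\sum a_vy_v+\sum a_{vw}y_vy_w$, put $b_v=a_v+\sum_{w:a_{vw}<0}a_{vw}$. This is the increase of $f$ when $v$ is added to $\{w:a_{vw}<0\}$, so $b_v\ge0$. We have
$$f^F(y)=\sum_v b_vy_v+\sum_{a_{vw}>0}a_{vw}\max\{0,y_v+y_w-1\}+\sum_{a_{vw}<0}|a_{vw}|\max\{y_v,y_w\}.\tag{2}$$
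In degree two, linearizing the products $x_{uv}x_{uw}$, as in [1], gives the same system.

Since $f^-$ and (2) are nondecreasing, Theorem 3.3 of [1] applies to both: the value of (LP) is unchanged if only the triples containing an edge of $G$ are kept. Our results for these extensions therefore also hold for the reduced model.

We need two classical inequalities, of Markov and of Chebyshev [13]. If $\psi$ is a polynomial of degree at most $d$ with $0\le\psi\le A$ on $[0,p]$, where $0<p\le1$, then
$$|\psi'|\le d^2A/p\ \text{ on }[0,p],\qquad |\psi(1)|\le(4/p)^dA.\tag{3}$$

**Proposition 2.1.** *Every feasible point of* (LP) *satisfies*
$$(1-\kappa\rho)\,f(B(u,\rho))\le T\qquad(u\in V,\ 0<\rho\le1)\tag{4}$$
*in each of the following cases:*

(a) *$f$ is submodular, $\varphi=f^-$ and $\kappa=1$;*

(b) *$f$ has degree at most two, $\varphi=f^F$ and $\kappa=2$;*

(c) *$f$ has degree at most $q$, $\varphi=f^-$ and $\kappa=3q^2$.*

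**Proof.** Let $B=B(u,\rho)$. Case (a) follows from equality in (1). In case (b), all terms of (2) are nonnegative. Each term that contributes to $f(B)$ keeps at least $1-2\rho$ times its coefficient at $y^u$.

For (c), we adapt the argument of [9] that bounds fractional block sensitivity by the square of the degree. Let $C$ attain $f^-(y^u)$ and put $D=B\setminus C$. Each node belongs to $D$ with probability at most $\rho$. For $S\subseteq B$, let $h(S)=f(B)-f(B\setminus S)$. Then $T\ge\mathbb Ef(B\cap C)=f(B)-\mathbb Eh(D)$, so it suffices to prove $\mathbb Eh(D)\le3q^2\rho f(B)$.

For a large integer $M$, form a list $D_1,D_2,\dots$ in which each set $S$ occurs $\lfloor M\Pr(D=S)\rfloor$ times. Each node lies in at most $\rho M$ listed sets. Let $d=\lceil\frac\pi2\sqrt{\rho M}\rceil$, let $\tau_d$ be the Chebyshev polynomial of degree $d$, and put
$$P(t)=\tfrac12\Big(1-\tau_d\big(1-t(1-\cos\tfrac\pi d)\big)\Big).$$
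Then $P(0)=0$ and $P(1)=1$. As $1-\cos(\pi/d)\le\pi^2/(2d^2)$, we also have $0\le P\le1$ on $[0,\rho M]$.

Activate each listed set independently with probability $t$, and let $N_v$ count the active sets containing $v$. Let $\psi(t)$ be the expected value of the multilinear polynomial of $h$ at the point $(P(N_v))_{v\in B}\in[0,1]^B$. Then $\psi$ is a polynomial of degree at most $qd$, and $0\le\psi\le f(B)$ on $[0,1]$. The value being averaged is $0$ if no set is active and $h(D_i)$ if only $D_i$ is active. Hence, by (3),
$$\sum_ih(D_i)=\psi'(0)\le q^2d^2f(B).$$
Dividing by $M$ and letting $M\to\infty$ gives $\mathbb Eh(D)\le\frac{\pi^2}4q^2\rho f(B)$. □

## 3. Integrality gap of the relaxation for GPP-SC

Let $s\le n$ be the largest cardinality of a set of load at most $2T$. The upper bounds rest on the following lemma.

**Lemma 3.1.** *Let $f$ have degree at most $q$. Let $x$ satisfy the triangle inequalities and* (4) *with $\kappa\ge1$, and put $L=\sum_{uv\in E} l_{uv}x_{uv}$. For $0<\varepsilon\le1$, there is an $\varepsilon$-feasible partition of cost at most*
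$$O(\kappa q^2)\,\big(\varepsilon^{-(1-1/q)}\log(2s)+\varepsilon^{-1}\big)\,L.$$
*For fixed $q$, given $x$ and the coefficients of $f$, a randomized polynomial-time algorithm attains this bound in expectation.*

Two propositions prepare the proof. The first is the argument of [7,8] in the form that we need.

**Proposition 3.2.** *Let $\rho_i=2^{-i}\rho_0$, and suppose that all balls of radius $\rho_0$ have at most $s$ nodes. There are random partitions $\mathcal P_0,\mathcal P_1,\dots$ of $V$ such that every part of $\mathcal P_i$ lies in a ball of radius $\rho_i$, and*
$$\mathbb E\sum_i\rho_i\,l(\mathcal P_i)\le2(1+\ln2s)L.$$

**Proof.** Order $V$ at random, and independently choose $r_i$ uniformly in $(\rho_i/2,\rho_i]$. To form $\mathcal P_i$, assign each node to the first node within distance $r_i$ of it.

Fix an edge $uv$. Let $\alpha_w$ and $\beta_w$ be the smaller and the larger of $x_{wu}$ and $x_{wv}$, and list the nodes as $w_1,w_2,\dots$ by nondecreasing $\alpha_w$. If $\mathcal P_i$ separates $u$ and $v$, then for some $j$ we have $r_i\in[\alpha_{w_j},\beta_{w_j})$ and $w_j$ precedes $w_1,\dots,w_{j-1}$ in the random order. For given $j$, this has probability
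$$\frac2{j\rho_i}\,\big|[\alpha_{w_j},\beta_{w_j})\cap(\rho_i/2,\rho_i]\big|,$$
which is zero for $j>2s$. The intervals $(\rho_i/2,\rho_i]$ are disjoint, and $\beta_w-\alpha_w\le x_{uv}$. Multiplying by $\rho_i$ and summing over $i$ and $j$ therefore gives at most $2(1+\ln2s)x_{uv}$. □

The second proposition obtains a fraction $\gamma$ of the value of a set function for a fraction of order $\gamma^{1/q}$ of the total price, apart from a bounded number of items.

**Proposition 3.3.** *Let $h$ be a nondecreasing function of degree at most $q$ on the subsets of a finite set $I$, with $h(\emptyset)=0$. Let $c\in\mathbb R_+^I$ and $0<\gamma\le1$. There is a set $J=J_0\cup J_1\subseteq I$ with*
$$h(J)\ge\gamma h(I),\qquad|J_0|\le4q^2,\qquad c(J_1)\le64q^2\gamma^{1/q}c(I).$$
*For fixed $q$, it can be found in polynomial time from the coefficients of $h$.*

**Proof.** Let $p$ be the integer power of two in $[8\gamma^{1/q},16\gamma^{1/q})$. If $p\ge1$ or $c(I)=0$, take $J=J_1=I$. If $h(I)=0$, take $J=\emptyset$.

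Otherwise, let $\psi(t)$ be the expectation of $h$ on a set containing each item independently with probability $t$. This polynomial has degree at most $q$ and increases from $0$ to $h(I)$ on $[0,1]$. Applying (3) with $A=\psi(p)$ gives
$$\psi(p)\ge(p/4)^qh(I)\ge2\gamma h(I),\qquad p\,\psi'(p)\le q^2\psi(p).$$

Let $J$ be the random set for $t=p$, and let $d_j=\mathbb E[h(J\cup\{j\})-h(J\setminus\{j\})]\ge0$. Then
$$\sum_jd_j=\psi'(p),\qquad\mathbb E[h(J)\mathbf 1_{j\in J}]=p\,\psi(p)+p(1-p)d_j.$$
Put $a=p\,c(I)$, $c'_j=\min\{c_j,a\}$ and $K=(1+q^2)a$. It follows that
$$\mathbb E[h(J)c'(J)]\le a\,\psi(p)+a\,p\,\psi'(p)\le K\psi(p).$$
Consequently some outcome $J$ satisfies
$$h(J)\,(2K-c'(J))\ge K\psi(p)>0.$$
The left side has degree at most $q+1$, so the method of conditional expectations finds such a set.

For this set, $c'(J)<2K\le4q^2a$ and $h(J)\ge\psi(p)/2\ge\gamma h(I)$. Take $J_0=\{j\in J:c_j>a\}$ and $J_1=J\setminus J_0$. Since $c'(J)=a|J_0|+c(J_1)$, both remaining bounds follow. □

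**Proof of Lemma 3.1.** Put $\gamma_i=2^{-i}$ and $\rho_i=\gamma_i/(4\kappa)$ for $0\le i\le i^*=\lceil\log_2(1/\varepsilon)\rceil$. By (4),
$$f(B(u,2\rho_i))\le\frac T{1-\gamma_i/2}\le(1+\gamma_i)T.\tag{5}$$
In particular, Proposition 3.2 applies. Starting from $\mathcal Q_0=\mathcal P_0$, we construct $\gamma_i$-feasible partitions $\mathcal Q_i$, each refining the previous one.

Let $i\ge1$. Clusters of $\mathcal Q_{i-1}$ of load at most $(1+\gamma_i)T$ are kept. Let $R$ be any other cluster, so that $f(R)\le(1+2\gamma_i)T$. Let $L(R)$ be the contribution to $L$ of the edges inside $R$. The partition $\mathcal P_i$ divides $R$ into cells $C_j$, $j\in I$. Let $c_j$ be the length of the edges between $C_j$ and $R\setminus C_j$, and put
$$h(J)=f(R)-f\Big(R\setminus\bigcup_{j\in J}C_j\Big).$$
This function is nondecreasing, has degree at most $q$, and satisfies $h(\emptyset)=0$ and $h(I)=f(R)$. Apply Proposition 3.3 with $\gamma=\gamma_i$.

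The cells indexed by $J_0$ may be expensive, so we replace them by balls. For $j\in J_0$, choose $w$ with $C_j\subseteq B(w,\rho_i)$. If $r$ is uniform in $[\rho_i,2\rho_i]$, then $B(w,r)$ cuts an edge $uv$ with probability at most $x_{uv}/\rho_i$. Hence one such ball $B_j\supseteq C_j$ cuts edges of total length at most $L(R)/\rho_i$ inside $R$.

Split $R$ according to membership in the sets $C_j$ ($j\in J_1$) and $B_j$ ($j\in J_0$). A part contained in one of these sets has load at most $(1+\gamma_i)T$ by (5). The remaining part has load at most
$$f(R)-h(J)\le(1-\gamma_i)(1+2\gamma_i)T\le(1+\gamma_i)T.$$
This defines $\mathcal Q_i$.

Over all $R$, the quantities $c(I)$ sum to at most $2l(\mathcal P_i)$ and the $L(R)$ to at most $L$. Therefore
$$l(\mathcal Q_{i^*})\le128q^2\sum_{i=0}^{i^*}\gamma_i^{1/q}\,l(\mathcal P_i)+4q^2L\sum_{i=1}^{i^*}\frac1{\rho_i}.$$
Since $\gamma_i>\varepsilon/2$, we have $\gamma_i^{1/q}\le8\kappa\,\varepsilon^{-(1-1/q)}\rho_i$ and $\sum_i1/\rho_i\le16\kappa/\varepsilon$. Proposition 3.2 now gives the stated bound in expectation. All steps take polynomial time for fixed $q$. □

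**Lemma 3.4.** *Fix $q\ge1$. For all $n\ge n_0(q)$ and $0<\varepsilon\le1$, there is an instance of degree $q$, with $m\le2n$ and positive integer lengths, whose $\varepsilon$-gap for $\varphi=f^-$ is $\Omega_q(\varepsilon^{-(1-1/q)}\log n+\varepsilon^{-1})$. It is an instance of* GPKC *if $q=1$, and of* GPCC *if $q=2$.*

**Proof.** There is a constant $\eta>0$ such that, for every square $N$, some graph $H$ on $N$ nodes has maximum degree at most $8$ and at least $\eta\min\{|S|,N-|S|\}$ edges leaving every node set $S$ (the Margulis expanders, see [14]). Take a square $N$ with $81q^2\le N\le\sqrt n$, and let $U$ be the node set of $H$.

Let $G$ be the complete graph on $U$, with $n-N$ pendant nodes attached to a node $u_0\in U$. Edges of $H$ have length $N^2$, and the others have length $1$. Let $f(C)$ be the fraction of the $q$-subsets of $U$ that meet $C$, and let $T=1/(1+2\varepsilon)$. Singletons have load at most $q/N\le T$.

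Put $\theta=3\varepsilon/(1+2\varepsilon)\le1$ and $d=\lfloor\log_9\sqrt N\rfloor\ge1$. Define
$$x_{uv}=\theta\min\{1,\operatorname{dist}_H(u,v)/d\},$$
treating the pendant nodes as copies of $u_0$. A ball of radius less than $\theta$ contains at most $9^d\le\sqrt N$ nodes of $U$, so its load is at most $q/\sqrt N\le1/3$. By (1), $f^-(y^u)\le\theta/3+1-\theta=T$. Thus $x$ is feasible, and its value is at most
$$4N^3\theta/d+N^2\theta\le15N^3\varepsilon/d.$$

A cluster $C$ of an $\varepsilon$-feasible partition satisfies
$$\big(|U\setminus C|/N\big)^q\ge1-f(C)\ge\varepsilon/3.$$
If some cluster contains more than half of $U$, at least $\eta(\varepsilon/3)^{1/q}N$ edges of $H$ are cut. Otherwise at least $\eta N/2$ are cut. The gap is therefore $\Omega(\varepsilon^{1/q-1}d)$. Taking $N$ as large as possible gives the first term.

For the second term, take $N=81q^2$. The value of $x$ is then $O_q(\varepsilon)$, whereas $\mathrm{OPT}_\varepsilon\ge1$. The worse of the two instances proves the lemma. □

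**Theorem 3.5.** *Fix $q\ge1$. For $n\ge n_0(q)$ and $0<\varepsilon\le1$, the supremum of the $\varepsilon$-gap of* (LP) *with $\varphi=f^-$, over instances with $n$ nodes and degree at most $q$, is*
$$\Theta_q\big(\varepsilon^{-(1-1/q)}\log n+\varepsilon^{-1}\big).$$
*For $q\le2$, the same holds with $\varphi=f^F$.*

**Proof.** Proposition 2.1 and Lemma 3.1 give the upper bounds. Lemma 3.4 and $f^F\le f^-$ give the lower bounds. □

**Corollary 3.6.** *For nondecreasing submodular loads of unrestricted degree, $\varphi=f^-$ and large $n$, the corresponding supremum is $\Theta(\varepsilon^{-1}\log n)$.*

**Proof.** For the upper bound, use Proposition 2.1(a) and the partition $\mathcal P_0$ of Proposition 3.2 with $\rho_0=\varepsilon/2$. For the lower bound, repeat the construction of Lemma 3.4 with $f(C)=\min\{1,2|C\cap U|/N\}$. Balls of radius less than $\theta$ still have load at most $1/3$, and every cluster of an $\varepsilon$-feasible partition now contains less than half of $U$. □

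The restriction to $q\le2$ for Fortet's linearization is necessary.

**Proposition 3.7.** *There are nondecreasing loads of degree three for which* (LP) *with $\varphi=f^F$ has $\varepsilon$-gap $\Omega(\sqrt n)$, even for $\varepsilon=1$.*

**Proof.** Give independent random signs $\sigma_S$ to the triples $S\subseteq V$. By Hoeffding's inequality, adding a given node to a given set $C$ changes $\sum_{S\subseteq C}\sigma_S$ by more than $2n^{3/2}$ with probability at most $2e^{-4n}$. By the union bound, we can fix signs for which this never happens. Negating them if necessary, we may assume that at least half are positive. Put
$$f(C)=4n^{3/2}|C|+\sum_{S\subseteq C}\sigma_S,\qquad T=\tfrac12n^{5/2}.$$
Every node increases $f$ by at least $2n^{3/2}$, so sets of load at most $2T$ have at most $n/2$ nodes. On the complete graph with unit lengths, $\mathrm{OPT}_1\ge n^2/4$.

For large $n$, set $x_{uv}=\theta=100/\sqrt n$ for all $u\ne v$. At $y^u$, the linearization gives each positive cubic monomial a value at most $1-2\theta$, and each negative one the value $1-\theta$. As $|\sum_S\sigma_S|\le2n^{5/2}$, we get $f^F(y^u)\le6n^{5/2}-\frac\theta2\binom n3\le0$. Hence $x$ is feasible, with value at most $50n^{3/2}$. □

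## 4. Extension to a bounded number of clusters

To allow at most $k$ clusters, the model of [1] adds representative variables $z_u\in[0,1]$ with
$$z_u\le x_{vu}\quad(v<u),\qquad z_u+\sum_{v<u}(1-x_{vu})\ge1,\qquad\sum_uz_u\le k.\tag{6}$$

If the rounded partition must respect $k$, the gap is unbounded for $\varepsilon<1/3$. Take the path $1,\dots,6$ with unit weights, $T=3$ and $k=2$. Give the edges $12$, $34$, $56$ length $M$ and the others length $1$. Every $\varepsilon$-feasible partition into two clusters costs at least $M$. The relaxation has a solution of value $3/2$: put $x=0$ on the three long edges and $x=3/4$ on all other pairs, with $z_1=1$, $z_3=1/2$ and $z=0$ elsewhere.

Our upper bounds survive if $k$ is relaxed by a constant factor, by the usual merging argument of bin packing.

**Proposition 4.1.** *Suppose that an instance of* GPKC *(respectively* GPCC*) has a feasible partition with at most $k$ clusters. Then the partition of Lemma 3.1 can be chosen with fewer than $2k$ (respectively $4k$) clusters.*

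**Proof.** Merge two clusters as long as their union has load at most $T$. This does not increase the cost. If $j\ge2$ clusters remain, subadditivity shows that any two loads sum to more than $T$, so all loads sum to more than $jT/2$. That sum equals $f(V)$ for GPKC and is at most $2f(V)$ for GPCC. Finally, $f(V)\le kT$. □

**Remark 4.2.** Theorem 4.3 of [1] asserts that, in the presence of (6), the full and reduced *integer* models have the same optimum. This is false as stated.

Take the star on $\{1,\dots,6\}$ with center $5$, weights $(2,2,2,2,3,3)$, $T=7$ and $k=2$. Give the edge $56$ length $M>2$ and the others length $1$. Both clusters of a feasible partition must have weight exactly $7$, so nodes $5$ and $6$ are separated and the optimum is $M+2$.

Now put $x_{12}=x_{23}=x_{34}=x_{56}=0$ and $x=1$ on all other pairs, with $z_1=z_5=1$ and $z=0$ elsewhere. This point satisfies (6) and the knapsack constraints. It also satisfies all triangle inequalities involving node $5$, and these are the only ones in the reduced model. Its cost is $4$. The construction in Lemma 4.1 of [1] leaves nodes $3$ and $4$ unassigned. Theorem 3.3 of [1], used in Section 2, is unaffected.

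## 5. Applications to special cases of GPP-SC

### 5.1. Knapsack constraints (GPKC)

Here $f^-=f^F$ is the linear function itself, so Theorem 3.5 gives the gap $\Theta(\log n+\varepsilon^{-1})$ for the program of [1]. An overload of $1+1/\log n$ thus has the same worst-case gap, up to a constant, as an overload of $2$. For unit weights we have $s\le2T$, and Lemma 3.1 gives $O(\log(2T)+\varepsilon^{-1})$.

### 5.2. Capacity constraints (GPCC)

Here (2) becomes
$$f^F(y^u)=\sum_{vw\in E}t_{vw}\max\{y^u_v,y^u_w\}=\int_0^1f(B(u,r))\,dr.\tag{7}$$
By Lemmas 3.1 and 3.4, the program of [1] has gap $\Theta(\varepsilon^{-1/2}\log n+\varepsilon^{-1})$. We show that an algorithm can avoid the term $\varepsilon^{-1}$, while the square root reflects the difficulty of the problem itself.

**Theorem 5.1.** *For* GPCC *and $0<\varepsilon\le1$, an $\varepsilon$-feasible partition of cost $O(\varepsilon^{-1/2}\log n)\,\mathrm{OPT}$ can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. If the edges of positive length form a forest, the factor is $O(\varepsilon^{-1/2})$.*

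**Proof.** Suppose first that the lengths are carried by a rooted spanning tree. Capacities may lie on arbitrary pairs of nodes. All our clusters will be subtrees.

Solve (LP), and measure the depth of each node along the tree using $x$. Cut the tree at the depths $r+j/2$, $j\in\mathbb Z$. For uniform $r\in[0,1/2)$ the expected cost is at most $2\,\mathrm{OPT}$, and we take the best $r$. Each component lies within distance $1/2$ of its top node, so its load is at most $2T$ by (7).

Fix an optimal partition, and let $\mathrm{OPT}(R)$ be the length that it cuts inside a subtree $R$. For $\gamma\le1/2$, call a set *light* if its load is at most $(1+\gamma)T$, and *heavy* otherwise. We claim that a heavy subtree $R$ with $f(R)\le(1+2\gamma)T$ can be split into light subtrees at cost $O(\gamma^{-1/2})\,\mathrm{OPT}(R)$. Applying this to all heavy clusters for $\gamma=1/2,1/4,\dots$, until $\gamma\le\varepsilon$, proves the result for trees.

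To prove the claim, try every edge length $M$ occurring in $R$ and keep the cheapest result. We analyze the case where $M$ is the largest length of an edge of $R$ cut by the optimum, so $M\le\mathrm{OPT}(R)$. Solve (LP) on $R$ with $x=0$ on the tree edges longer than $M$, and contract these edges. The value obtained is at most $\mathrm{OPT}(R)$.

While the remaining tree is heavy, detach the subtree of a lowest node whose subtree is heavy. Disjoint subsets of $R$ have total load at most $2f(R)<3(1+\gamma)T$. Thus at most two subtrees are detached, at cost at most $2M$.

Let $R'$ be one of them, with top node $u$. The subtrees below $u$ are light. Put $\Delta=f(R')-T\in(\gamma T,2\gamma T]$. Let $A_r$ be the set of nodes of $R'$ within tree distance $r$ of $u$, measured by $x$, so that $A_r\subseteq B(u,r)$. Let $F_r$ be the set of tree edges of $R'$ leaving $A_r$, and put $g(r)=f(R')-f(A_r)\le2T$. By (7) and the bound on the value of $x$,
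$$\int_0^1g(r)\,dr\ge\Delta,\qquad\int_0^1l(F_r)\,dr\le\mathrm{OPT}(R).$$
The radii with $g(r)\ge\Delta/2$ contribute at least $\Delta/2$ to the first integral. One of them therefore satisfies $l(F_r)\le2g(r)\,\mathrm{OPT}(R)/\Delta$.

For $J\subseteq F_r$, let $h(J)$ be the decrease in the load of the component of $u$ when $J$ is deleted. This function is nondecreasing, has degree at most two, and satisfies $h(F_r)=g(r)$. Apply Proposition 3.3 with prices $l$ and fraction $\Delta/(2g(r))$. Since every edge has length at most $M$, we get a set $J$ with $h(J)\ge\Delta/2$ and
$$l(J)=O\Big(M+\sqrt{g(r)/\Delta}\ \mathrm{OPT}(R)\Big)=O(\gamma^{-1/2})\,\mathrm{OPT}(R).$$
After deleting $J$, the component of $u$ has load at most $T+\Delta/2$, so it is light. The other components lie in light subtrees. This proves the claim.

For general graphs, Räcke's theorem [6] provides in polynomial time weighted trees whose node sets contain $V$, and convex coefficients $\lambda_i$, with the following property. If $c_i(S)$ is the least weight of an edge set separating $S$ from $V\setminus S$ in tree $i$, then for all $S\subseteq V$,
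$$l(\delta(S))\le c_i(S)\ \text{ for all }i,\qquad\sum_i\lambda_ic_i(S)\le O(\log n)\,l(\delta(S)),$$
where $\delta(S)$ is the cut of $S$ in $G$. Let the additional tree nodes carry no load. Summing the second inequality over the optimal clusters shows that some tree has a feasible partition of cost $O(\log n)\,\mathrm{OPT}$. Summing the first shows that any partition of a tree induces a partition of $G$ of no greater cost. It suffices to run the tree algorithm on every tree. □

**Theorem 5.2.** *Assume the Small Set Expansion Hypothesis and* P $\ne$ NP. *There is $c>0$ such that, for every sufficiently small rational $\varepsilon>0$, no polynomial-time algorithm for* GPCC *always finds an $\varepsilon$-feasible partition of cost at most*
$$\frac c{\sqrt\varepsilon\,\log(1/\varepsilon)}\,\mathrm{OPT},$$
*even when the edges of positive length form a star.*

**Proof.** Ghoshal and Lee [15, Theorem 1.3, with arity two] prove the following under this hypothesis, for absolute constants $a,b>0$ and every fixed $\mu<1/4$. Given a graph $(U,F)$, it is NP-hard to distinguish between:

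(i) some set of $\mu|U|$ nodes spans at least $a\mu|F|/\log(1/\mu)$ edges;

(ii) every set of $\mu|U|$ nodes spans at most $b\mu^2|F|$ edges.

Choose $\mu=O(\varepsilon\log(1/\varepsilon))$ with $a\mu/\log(1/\mu)\ge4\varepsilon$. Give the edges of $F$ length $0$ and capacity $1$. Join a new node $o$ to all of $U$ by edges of length $1$ and capacity $0$. Attach a pendant node to $o$ by an edge of length $0$ and capacity $|F|$. Put $T=(2-4\varepsilon)|F|$, so that singletons are feasible.

Let $S$ be the set of nodes of $U$ outside the cluster of $o$, and let $e(S)$ be the number of edges it spans. The partition costs $|S|$, and the cluster of $o$ has load $2|F|-e(S)$. In case (i), splitting the dense set into singletons gives $\mathrm{OPT}\le\mu|U|$.

Every $\varepsilon$-feasible partition has $e(S)\ge2\varepsilon|F|$. In case (ii), this forces $|S|>\mu|U|$, since $b\mu^2<2\varepsilon$ for small $\varepsilon$. Averaging over the subsets of $S$ of size $\mu|U|\ge2$ then gives $b\mu^2\ge\varepsilon(\mu|U|/|S|)^2$. Hence
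$$\frac{|S|}{\mu|U|}\ge\frac{\sqrt{\varepsilon/b}}{\mu}=\Omega\Big(\frac1{\sqrt\varepsilon\,\log(1/\varepsilon)}\Big).$$
For small enough $c$, the algorithm would distinguish the two cases. □

## 6. Conclusions and perspectives

For nondecreasing loads of each fixed degree, we have determined the worst $\varepsilon$-gap of the Node–Node relaxation with the convex envelope, up to constants depending on the degree. In particular, the two linear programs tested in [1] have gaps of different orders when $\varepsilon\to0$ and $\varepsilon\log^2n\to\infty$. These are worst-case statements and do not predict the percentages observed on random instances.

Two questions remain. The first is whether general loads of degree three admit a polynomial-size linearization satisfying (4) with constant $\kappa$, which would make the rounding efficient for them too. The second is whether the factor $\log(1/\varepsilon)$ between Theorems 5.1 and 5.2 on trees can be removed.
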